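# Pooling failed steps - the number and the quality of search directions in an asynchronous cluster

Claude

*Autonomous unpublished manuscript*

In sprouting search a worker may count steps that failed on other workers toward the positive spanning set it has to examine. This paper asks how soon a cluster can guarantee such a set, and what its search direction generators gain by reading messages. We consider $p$ workers of arbitrary speeds that search around a common origin in $\mathbb R^n$ and never abandon an evaluation. Exactly $n+\lceil p/2\rceil$ evaluations are needed in the worst case, whether or not messages are read. Messages do affect the cosine measure of the first $n+r$ examined directions. Let $r\le n$ and $\ell=\log(e+n/r)$, and let $C$ be a large absolute constant. With messages delivered at once and $p\le r/C$, the best guarantee is of order $\sqrt r/n$, the same as for a single worker. Without messages, and for $n/r\le p\le r/(C\ell^3)$, it is $r/n^{3/2}$ up to a factor $O(\ell)$.

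**Keywords:** asynchronous parallel optimization; direct search; search direction generator; positive spanning set; cosine measure

**Mathematics Subject Classifications:** 90C56; 65Y05; 52A23; 68W15

## 1 Introduction

A direct search method for $\min_{x\in\mathbb R^n}f(x)$ learns that a point is nearly stationary from failures. If no short step along the members of a positive spanning set [1] gives sufficient descent, the gradient must be small. The resulting bound is inversely proportional to the cosine measure of the set [2].

For a single processor the cost of such a set is well understood. Positive spanning takes $n+1$ directions. Tikhomirov [3] proved that for $1\le r\le n$ the best cosine measure of $n+r$ directions is of order $\sqrt r/n$. Exact optima for particular classes are given in [4, 5], and Gaussian directions were recently studied in [6].

In a cluster nobody knows beforehand which evaluations will finish first. Asynchronous parallel pattern search [7] ties each direction to a processor. The sprouting search of Bűrmen and Tuma [8] is more flexible. Every worker has its own search direction generator (SDG), can finish the job alone, and may add the failed steps of other workers to its own. However, [8] gives no bound on what this pooling saves. If workers of equal speed run its least squares SDG with a common origin and a common basis, they all request the same directions and nothing is saved.

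Two lines of work come close to this question. The first studies sets that remain positively spanning after some members are deleted. They go back to Gale [9] and Marcus [10], and Hare, Jarry-Bolduc, Kerleau, and Royer [11] gave constructions with cosine measure guarantees. The smallest set that survives any $p-1$ deletions has $n+2p-1$ members. If it is handed out from a shared queue, positive spanning is guaranteed after $n+p$ evaluations. The second line studies universally decodable matrices [12, 13]. These are lists of vectors such that any initial segments of total length $n$ span the space. They need no queue, but they provide only linear spanning.

We ask what the best possible generators can guarantee. Let $\kappa_{\rm a}$ be the best cosine measure that $p$ workers can guarantee after $n+r$ evaluations when each SDG sees all finished evaluations. Let $\kappa_{\rm o}$ be the same quantity when each SDG sees only its own. With $\ell=\log(e+n/r)$ and absolute constants $c,C>0$ we prove the following.

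- For all $n$ and $p$, each of $\kappa_{\rm a}$ and $\kappa_{\rm o}$ is positive if and only if $r\ge\lceil p/2\rceil$ (Theorem 2.4).
- If $Cp\ell^3\le r\le n$, then $\kappa_{\rm o}\ge c\,r/(\ell n^{3/2})$ (Theorem 3.3).
- If $Cp\le r\le n$, then $c\sqrt r/n\le\kappa_{\rm a}\le C\sqrt r/n$ (Theorem 4.1). The upper bound is Tikhomirov's.
- If $1\le r\le n$, then $\kappa_{\rm o}\le C\ell\,(\sqrt r/n)(1/p+r/n)^{1/2}$ (Theorem 5.4).

The second and the fourth result match up to logarithmic factors when $p\ge n/r$. To our knowledge neither quantity has been studied before.

Section 2 defines the model and finds the exact number of evaluations. Sections 3 and 4 construct generators that work without and with messages. Section 5 proves the upper bound for generators without messages. Section 6 returns to sprouting search and compares the two kinds of generators.

**Notation.** Directions are unit vectors, $\|\cdot\|$ is the euclidean norm, $e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Inequalities between vectors hold componentwise, $\preceq$ is the semidefinite order, and projectors are orthogonal. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. Throughout, $r\ge1$ is an integer, $N=n+r$, and $\ell=\log(e+n/r)$. A Gaussian matrix or vector has independent standard normal entries.

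## 2 Generating directions in a cluster

### 2.1 *Schedules, pools, and two kinds of generators*

The cosine measure of a finite collection $\mathcal P$ of directions is
$$\operatorname{cm}(\mathcal P)=\min_{\|g\|=1}\max_{d\in\mathcal P}d^{\rm T}g .$$
It is positive exactly when $\mathcal P$ positively spans $\mathbb R^n$, and it cannot decrease when directions are added.

We follow a cluster for as long as all trial steps around one common origin fail. As in [8], a message does not interrupt an evaluation in progress.

**Definition 2.1** A *history* is a finite sequence of pairs (worker, direction). A *cluster* is a family of maps $G_1,\dots,G_p$ from histories to directions. Initially the history is empty and worker $i$ holds the pending direction $G_i(\emptyset)$.

A *schedule* is any sequence $i_1,i_2,\dots$ of workers. At step $t$, worker $i_t$ and its pending direction are appended to the history. That worker then obtains a new pending direction by applying $G_{i_t}$ to the extended history. The *pool* $\mathcal P_t$ consists of the $t$ directions in the history.

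A schedule need not name every worker, so it describes failures as well as varying speeds.

**Definition 2.2** A cluster is *oblivious* if each $G_i$ depends only on the number of evaluations that worker $i$ has finished. Each worker then follows a fixed list, and a pool consists of initial segments of the $p$ lists. General clusters are called *adaptive*.

**Definition 2.3** The *guarantee* of a cluster is the minimum of $\operatorname{cm}(\mathcal P_{n+r})$ over all schedules. Its supremum over all clusters is $\kappa_{\rm a}(n,p,r)$, and its supremum over oblivious clusters is $\kappa_{\rm o}(n,p,r)$.

Clearly $\kappa_{\rm o}\le\kappa_{\rm a}$, and $\kappa_{\rm o}$ is nonincreasing in $p$. Letting the generators read function values would not improve these worst cases, because on a constant function every step fails and the values carry no information.

Tikhomirov [3] proved that if a polytope with at most $n+r\le 2n$ vertices lies in the unit ball, then any ball about the origin inside it has radius at most $C\sqrt r/n$. The convex hull of a positively spanning pool $\mathcal P$ contains the ball of radius $\operatorname{cm}(\mathcal P)$. Hence
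$$\kappa_{\rm o}(n,p,r)\le\kappa_{\rm a}(n,p,r)\le C\sqrt r/n,\qquad r\le n.\tag{1}$$

### 2.2 *An example of an oblivious cluster*

Algorithm 1 combines two familiar devices. One is the moment curve with alternating signs, known from the usual proof of Gale's lemma [9]. The other lets two workers traverse one sequence in opposite directions, as in the simplest universally decodable matrices [12].

**Algorithm 1** Paired workers on the moment curve.

> Let $\gamma(u)=(1,u,\dots,u^{n-1})^{\rm T}$.
>
> For $s=1,\dots,\lceil p/2\rceil$ and $j\in\mathbb Z$ put $u_{s,j}=4s+\arctan j$ and $d_{s,j}=(-1)^j\gamma(u_{s,j})/\|\gamma(u_{s,j})\|$.
>
> Worker $2s-1$ follows the list $d_{s,1},d_{s,2},\dots$
>
> Worker $2s$, if present, follows the list $d_{s,0},d_{s,-1},\dots$

**THEOREM 2.4** *Let $n,p\ge1$. Under Algorithm 1 every pool of $n+\lceil p/2\rceil$ directions positively spans $\mathbb R^n$. Every cluster, oblivious or not, has a pool of $n+\lceil p/2\rceil-1$ directions that does not.*

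*Proof* Put $q=\lceil p/2\rceil$ and sort a pool of $n+q$ directions by the nodes $u_{s,j}$. For each $s$ the indices $j$ that occur are consecutive integers. Of the $n+q-1$ neighboring pairs of nodes, at most $q-1$ involve two different values of $s$. The signs $(-1)^j$ therefore change at least $n$ times, and we can select nodes $u_0<\dots<u_n$ with alternating signs.

The $n$-th divided difference of a polynomial of degree less than $n$ vanishes, so
$$\sum_{j=0}^n\frac{\gamma(u_j)}{\prod_{k\ne j}(u_j-u_k)}=0 .$$
These coefficients alternate in sign as well. The selected directions thus have a linear dependence with strictly positive coefficients. They span $\mathbb R^n$ by the Vandermonde determinant, so they span it positively.

Now take any cluster and let worker 1 finish $n-1$ evaluations. Choose $g\ne0$ orthogonal to these directions. After possibly replacing $g$ by $-g$, at least $q$ of the $p$ pending directions satisfy $d^{\rm T}g\le0$. Schedule $q$ workers holding such directions, once each. The resulting pool of $n+q-1$ directions lies in a closed half-space. □

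Messages therefore do not reduce the number of evaluations needed for positive spanning. The next three sections deal with the size of the cosine measure.

## 3 An oblivious generator based on half differences

Write
$$(1-z)^{1/2}=\sum_{j\ge0}t_jz^j,\qquad (1-z)^{-1/2}=\sum_{j\ge0}a_jz^j .$$
Then $t_0=1$, $\sum_{j\ge1}|t_j|=1$, and
$$a_j=t_0+\dots+t_j=4^{-j}\binom{2j}{j}\le(j+1)^{-1/2}.$$
Let $T_k$ be the $k\times k$ lower triangular matrix with entries $t_{i-j}$. Its rows have norms between $1$ and $\sqrt2$, and its inverse has entries $a_{i-j}$.

The matrix $T_k^{-1}$ is the square root of the summation matrix, familiar from differentially private counting [14]. It is useful here because the sum of the rows of $T_k$ and the columns of $T_k^{-1}$ are short for every $k$ at once.

**Algorithm 2** The half-difference generator.

> Put $b=\lceil N/p\rceil$.
>
> Every worker builds its list from consecutive blocks of $b$ directions.
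>
> A block consists of the normalized rows of $T_b\Gamma$, in order, where $\Gamma$ is a fresh $b\times n$ Gaussian matrix.

Randomness serves only to find the lists. We show that one draw works for all schedules simultaneously.

For a bounded set $X\subset\mathbb R^N$ let $w(X)=\mathbb E\sup_{x\in X}\xi^{\rm T}x$, where $\xi$ is a Gaussian vector. We use three standard facts.

- **(G1)** If $X$ lies on the unit sphere and $Cw(X)^2\le r$, then a uniformly random subspace of codimension $r$ misses $X$ with probability at least $1-2e^{-cr}$. This is Gordon's escape theorem [15, Theorem 9.4.7].
- **(G2)** If $Q$ is the projector onto a uniformly random $k$-dimensional subspace, then $\operatorname{diam}(QX)\le C(w(X)+\sqrt k\operatorname{diam}X)/\sqrt N$ with probability at least $1-2e^{-k}$ [15, Theorem 7.7.1].
- **(G3)** For $j\le k$, all singular values of a $k\times j$ Gaussian matrix lie within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13].

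In this section $L=1+\log b$.

**LEMMA 3.1** *Let $T$ be an $N\times N$ block diagonal matrix with at most $2p$ blocks, each of the form $T_k$ with $k\le b$. For $\tau,\rho>0$ let $X=\{x:Tx\le\tau\mathbf 1,\ \|x\|\le\rho\}$. Then*
$$w(X)\le C_1\bigl(LN\tau+\rho\sqrt{pL^3}\bigr).$$

*Proof* The entries of $T_k^{\rm T}\mathbf 1$ are $a_{k-1},\dots,a_0$. This vector and all columns of $T_k^{-1}$ therefore have squared norm at most $\sum_{j<k}(j+1)^{-1}\le L$.

Let $x\in X$. Denote by $x_s$ and $\xi_s$ the parts of $x$ and $\xi$ in the $s$-th block, whose size is $k_s$. For $y=T_{k_s}x_s$ we have
$$\|y\|_1=2\sum_j\max(y_j,0)-\mathbf 1^{\rm T}y\le2k_s\tau+\sqrt L\,\|x_s\| .$$
Put $\mu_s=\|T_{k_s}^{-\rm T}\xi_s\|_\infty$, so that $\xi_s^{\rm T}x_s\le\mu_s\|y\|_1$. Summing over the blocks gives
$$\xi^{\rm T}x\le2\tau\sum_sk_s\mu_s+\rho\sqrt L\Bigl(\sum_s\mu_s^2\Bigr)^{1/2}.$$
Each $\mu_s$ is the largest absolute value among at most $b$ centered normal variables of variance at most $L$. Hence $\mathbb E\mu_s^2\le CL\log(2b)\le CL^2$, and the claim follows by taking expectations. □

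**LEMMA 3.2** *There is an absolute constant $\eta\in(0,1)$ with the following property. If $pL^3\le\eta r$, then with probability at least $1/2$ the lists drawn by Algorithm 2 have guarantee at least $c\,r/(LN^{3/2})$.*

*Proof* Put
$$\rho=\alpha\sqrt r,\qquad\tau=\alpha\sqrt\eta\,r/(LN),$$
where the absolute constants $\alpha$ and $\eta$ are chosen below, in this order.

Fix the lengths $k_1,\dots,k_p$ of the initial segments, with sum $N$. These segments meet at most $N/b+p\le2p$ blocks. Since $T_b$ is lower triangular, the pool consists of the normalized rows of $T\Gamma$, where $T$ is as in Lemma 3.1 and $\Gamma$ is an $N\times n$ Gaussian matrix. The set $X$ of that lemma satisfies
$$w(X)\le2C_1\alpha\sqrt\eta\,r .\tag{2}$$

The range of $\Gamma$ is a uniformly random subspace of codimension $r$. By (2), the set $\{x/\rho:x\in X,\ \|x\|=\rho\}$ has width at most $2C_1\sqrt{\eta r}$, if it is not empty. For small $\eta$, (G1) shows that the range misses this set, except with probability $2e^{-cr}$. The inequality $Tx\le\tau\mathbf 1$ is preserved when $x$ is shrunk toward the origin. Outside the exceptional event we therefore have
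$$T\Gamma g\le\tau\mathbf 1\quad\Longrightarrow\quad\Gamma g\in X.\tag{3}$$

Split the columns of $\Gamma$ into $\lceil n/r\rceil\le N/r$ groups $J$ of size at most $r$. Let $Q_J$ be the projector onto the orthogonal complement of the columns outside $J$. Its range is uniformly distributed, has dimension $r+|J|\le2r$, and is independent of the submatrix $\Gamma_J$. Since $0\in X$, (G2) and (2) give
$$\|Q_Jx\|\le C_2\,\alpha r/\sqrt N\qquad\text{for all }x\in X,\tag{4}$$
where $C_2$ does not depend on $\alpha$ or $\eta$.

Given $Q_J$, the map $Q_J\Gamma_J$ is an $(r+|J|)\times|J|$ Gaussian matrix in any orthonormal basis of the range of $Q_J$. We have $\sqrt{r+|J|}-\sqrt{|J|}\ge(\sqrt2-1)\sqrt r$, so (G3) with $t=\sqrt r/5$ gives
$$\|Q_J\Gamma_Jv\|\ge\tfrac15\sqrt r\,\|v\|\qquad\text{for all }v.\tag{5}$$
Each of (4) and (5) fails with probability at most $2e^{-cr}$.

Suppose that (3) holds, that (4) and (5) hold for all $J$, and that $T\Gamma g\le\tau\mathbf 1$. Since $Q_J\Gamma g=Q_J\Gamma_Jg_J$, we get $\|g_J\|\le5C_2\alpha\sqrt{r/N}$. Summing the squares gives $\|g\|\le5C_2\alpha$. Choose $\alpha=1/(10C_2)$. Then every unit vector $g$ has scalar product greater than $\tau$ with some row of $T\Gamma$.

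Only the first $N$ rows of each worker matter. Each is a Gaussian vector in $\mathbb R^n$ multiplied by at most $\sqrt2$. By (G3) its norm is at most $\sqrt2(\sqrt n+1+\sqrt r)\le5\sqrt N$, except with probability $2e^{-r/2}$.

It remains to count the exceptional events. The number of choices of $k_1,\dots,k_p$ is at most
$$\binom{N+p}{p}\le(2eb)^p\le e^{2pL}\le e^{2\eta r}.$$
Each choice contributes at most $3N$ events, and the row norms contribute $pN\le N^2$. Moreover $N\le pb\le e^{p+L}\le e^{2\eta r}$. The total probability is therefore at most $8e^{(4\eta-c)r}$. Since $r\ge1/\eta$, this is at most $1/2$ for small $\eta$. Outside these events every pool has cosine measure at least $\tau/(5\sqrt N)$. □

**THEOREM 3.3** *There is an absolute constant $C_0$ such that for all $n,p,r$ with $r\ge C_0p\ell^3$,*
$$\kappa_{\rm o}(n,p,r)\ge\frac{c\,r}{\ell\,(n+r)^{3/2}} .$$

*Proof* Take $C_0\ge e$. Since $\kappa_{\rm o}$ is nonincreasing in $p$, we may assume $p=\lfloor r/(C_0\ell^3)\rfloor$. Then
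$$b\le2N/p\le4C_0\ell^3N/r\le4C_0\ell^3e^\ell ,$$
so $L\le C\ell\log C_0$ and $pL^3\le Cr(\log C_0)^3/C_0$. For large $C_0$ this is at most $\eta r$, and Lemma 3.2 applies. □

The theorem does not require $r\le n$. In particular, there are an absolute integer $K\ge1$ and an absolute constant $c_0>0$ such that
$$\kappa_{\rm o}(k,p,Kp)>c_0/\sqrt p,\qquad1\le k\le p.\tag{6}$$

## 4 An adaptive generator

Workers that see the history can share a queue. We fill it with mutually orthogonal regular simplices, a standard choice for a single processor [5]. When the queue runs out, $p$ of its members are still pending, and some of them may never be finished. Their span has dimension at most $p$, so (6) can take care of it.

**Algorithm 3** A queue followed by oblivious lists, for $2(K+1)p\le r\le n$.

> Put $q=r-(K+1)p$ and $b=\lceil n/q\rceil$.
>
> Split $\mathbb R^n$ into $q$ orthogonal subspaces $V_s$ with $1\le\dim V_s\le b$.
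>
> Let $\mathcal B_s$ be the vertices of a regular simplex inscribed in the unit sphere of $V_s$. Number the $n+q$ members of $\mathcal B=\bigcup_s\mathcal B_s$.
>
> Worker $i$ starts with member $i$. The worker that finishes at step $t\le t_0=n+q-p$ takes member $p+t$.
>
> Let $\mathcal M$ be the $p$ members of $\mathcal B$ that are not in $\mathcal P_{t_0}$, and let $V=\operatorname{span}\mathcal M$.
>
> After step $t_0$ every worker takes its new directions from its own list in $V$. The lists are those given by (6).

Here $r/2\le q\le n$ and $q\ge p$. The subspace $V$ is determined by the history, and we fix in advance an orthonormal basis of each possible $V$. Thus Algorithm 3 is a cluster in the sense of Definition 2.1.

**THEOREM 4.1** *If $2(K+1)p\le r\le n$, then $c\sqrt r/n\le\kappa_{\rm a}(n,p,r)\le C\sqrt r/n$.*

*Proof* The upper bound is (1). For the lower bound run Algorithm 3 under any schedule. Fix $g\in\mathbb R^n$ and put $\tau=\max_{d\in\mathcal P_N}d^{\rm T}g$. Let $g_V$ and $g_s$ be the projections of $g$ onto $V$ and $V_s$.

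There are $N-t_0=(K+2)p$ steps after $t_0$, and at most $p$ of them finish a member of $\mathcal M$. The pool therefore contains initial segments of the lists of total length at least $\dim V+Kp$. By (6),
$$\tau\ge c_0\|g_V\|/\sqrt p\ge0 .$$

The members of $\mathcal B_s$ sum to zero, and $\sum_{d\in\mathcal B_s}dd^{\rm T}$ is $1+1/\dim V_s$ times the projector onto $V_s$. Since $\mathcal M\subset V$, it follows that
$$\sum_{d\in\mathcal M}(d^{\rm T}g)^2\le\sum_{d\in\mathcal B}(d^{\rm T}g_V)^2\le2\|g_V\|^2\le2p\tau^2/c_0^2 .\tag{7}$$
The same two properties give
$$\|g_s\|\le\sum_{d\in\mathcal B_s}|d^{\rm T}g|=2\sum_{d\in\mathcal B_s}\max(d^{\rm T}g,0)\le2(b+1)\tau+2\sum_{d\in\mathcal B_s\cap\mathcal M}|d^{\rm T}g| .$$
Square this, apply the Cauchy-Schwarz inequality to the last sum, and add over $s$. With (7) and $b\le2n/q$ we obtain
$$\|g\|^2\le8q(b+1)^2\tau^2+16(b+1)p\tau^2/c_0^2\le Cqb^2\tau^2\le Cn^2\tau^2/r .$$
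Hence $\tau\ge c\sqrt r\,\|g\|/n$. □

## 5 Limits of oblivious generators

The upper bound has two parts. First we show that a pool with a large cosine measure allows vectors to be reconstructed stably from their scalar products with the pool. Then we show that every oblivious cluster with many workers has a pool for which reconstruction is unstable.

### 5.1 *Cosine measure and reconstruction*

**Definition 5.1** Vectors $\varphi_1,\dots,\varphi_N$ *reconstruct* a subspace $E\subseteq\mathbb R^n$ from directions $d_1,\dots,d_N$ if $g=\sum_j(d_j^{\rm T}g)\varphi_j$ for all $g\in E$.

The next proof uses the change of density of Lewis [17], with sampling according to that density as in [18]. It also uses a random walk that freezes constraints once they become tight, an idea of Lovett and Meka [19].

**LEMMA 5.2** *Let the directions $d_1,\dots,d_N$ positively span $\mathbb R^n$, where $N=n+r$ and $r<n$. Suppose that $\sum_j\|\varphi_j\|\ge\sigma>0$ whenever $\varphi_1,\dots,\varphi_N$ reconstruct a subspace of codimension $r$. Then*
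$$\operatorname{cm}(d_1,\dots,d_N)\le16\sqrt{rR}/\sigma,\qquad R=\lceil\log(2N/r)\rceil .$$

*Proof* Let $D$ be the matrix with rows $d_j^{\rm T}$. Positive spanning implies that $D$ is injective and that $\lambda^{\rm T}D=0$ for some strictly positive vector $\lambda$.

*One step.* We claim that every subspace $E$ of codimension $r$ contains a random vector $\delta$, taking finitely many values, such that for all $i$
$$\mathbb E\delta=0,\qquad\mathbb E\|\delta\|^2\ge\Bigl(\frac{\sigma}{4r}\Bigr)^2,\qquad d_i^{\rm T}\delta\le2,\qquad\mathbb E\exp(d_i^{\rm T}\delta)\le e^{1/(2r)} .\tag{8}$$

The subspace $DE$ has codimension $2r$ in $\mathbb R^N$, so it is the kernel of a $2r\times N$ matrix $A$ of full rank. No column $A_j$ is zero, because $\lambda^{\rm T}e_j\ne0$ excludes $e_j\in DE$.

Let $Q$ maximize $|\det Q|$ on the compact set of square matrices with $\sum_j\|QA_j\|=2r$. It is invertible. Replace $A$ by $QA$ and write the new columns as $\omega_jv_j$, with $\omega_j>0$ and $\|v_j\|=1$. The Lagrange condition at the maximum says that $\sum_j\omega_jv_jv_j^{\rm T}$ is a multiple of the identity. Taking traces gives
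$$\sum_j\omega_j=2r,\qquad\sum_j\omega_jv_jv_j^{\rm T}=I.\tag{9}$$

Let $V$ be the matrix with rows $v_j^{\rm T}$. By (9) we have $AV=I$, so $I-VA$ maps $\mathbb R^N$ into $DE$ and fixes $DE$ pointwise. Define $F:\mathbb R^N\to E$ by $DF=I-VA$. Then $FDg=g$ on $E$, so the columns $\varphi_j$ of $F$ reconstruct $E$.

Let $z$ equal $e_j/\omega_j$ with probability $\omega_j/(4r)$ for each $j$, and $0$ with the remaining probability $1/2$. Then $\mathbb Ez=\mathbf 1/(4r)$ and
$$\mathbb E\|Fz\|=\frac1{4r}\sum_j\|\varphi_j\|\ge\frac{\sigma}{4r}.$$
Put $\delta=F(\mathbb Ez-z)$, which has mean zero. Since $z\ne0$ with probability $1/2$, the Cauchy-Schwarz inequality gives $\mathbb E\|Fz\|^2\ge2(\mathbb E\|Fz\|)^2$. Hence
$$\mathbb E\|\delta\|^2=\mathbb E\|Fz\|^2-\|\mathbb EFz\|^2\ge(\mathbb E\|Fz\|)^2 ,$$
which proves the second part of (8).

From $D\delta=(I-VA)(\mathbb Ez-z)$ and $z\ge0$ we get
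$$d_i^{\rm T}\delta\le\frac1{4r}+\zeta_i,\qquad\zeta_i=v_i^{\rm T}Az-\mathbb E\,v_i^{\rm T}Az .$$
The vector $Az$ is zero with probability $1/2$ and is otherwise one of the $v_j$. So $|\zeta_i|\le3/2$, and (9) gives $\mathbb E\zeta_i^2\le1/(4r)$. The last two parts of (8) follow, the last one from $e^x\le1+x+x^2$ for $x\le3/2$.

*The walk.* Start at $g_0=0$ and put $\mathcal I_t=\{i:d_i^{\rm T}g_t>2R\}$. If $|\mathcal I_t|\le r$, choose a subspace $E$ of codimension $r$ orthogonal to all $d_i$ with $i\in\mathcal I_t$. Draw $\delta\in E$ as above and set $g_{t+1}=g_t+\delta$. If $|\mathcal I_t|>r$, set $g_{t+1}=g_t$.

Once $i\in\mathcal I_t$, the value $d_i^{\rm T}g_t$ no longer changes. The sets $\mathcal I_t$ therefore increase, and $d_i^{\rm T}g_t\le2R+2\le4R$ for all $i$ and $t$.

Stop at $t_*=2rR$. By (8) we have $\mathbb E\exp(d_i^{\rm T}g_{t_*})\le e^R$, so Markov's inequality gives $\mathbb E|\mathcal I_{t_*}|\le Ne^{-R}\le r/2$. Thus at each of the $t_*$ steps the case $|\mathcal I_t|\le r$ has probability at least $1/2$. Since $(g_t)$ is a martingale,
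$$\mathbb E\|g_{t_*}\|^2\ge\frac{t_*}2\Bigl(\frac\sigma{4r}\Bigr)^2=\frac{R\sigma^2}{16r}.$$
Some outcome $g$ therefore has $\|g\|\ge\sigma\sqrt R/(4\sqrt r)$ and $\max_id_i^{\rm T}g\le4R$. The cosine measure is at most the ratio of these two bounds. □

### 5.2 *Choosing the fast workers*

We need the following consequence of Lieb's concavity theorem [20, Corollary 3.3]. If $H$ is a fixed symmetric matrix and $Y$ is a random symmetric matrix, then
$$\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp\bigl(H+\log\mathbb Ee^Y\bigr).\tag{10}$$

**LEMMA 5.3** *Let $m\ge2$, and let $W_1,\dots,W_{2m}\subseteq\mathbb R^n$ be subspaces of dimension at most $b$, any $m$ of which span $\mathbb R^n$. Let $\Pi_i$ be the projector onto $W_i$. For a set $S$ of $m$ indices and $i\in S$, let $P_{S,i}$ be the projector onto*
$$Z_{S,i}=\Bigl(\sum_{j\in S\setminus\{i\}}W_j\Bigr)^{\perp}.$$
*Then for some $S$,*
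$$\sum_{i\in S}\operatorname{tr}(\Pi_iP_{S,i})\le8b\log(1+n/b).$$

*Proof* Fix $m-1$ disjoint pairs of indices and select one index from each pair by an independent fair coin. Let $M$ be the sum of the selected projectors and $M'$ the sum of their partners. The matrix $H=(M+M')/4$ does not depend on the coins.

If $\Pi$ is the projector selected from the pair $\{i,j\}$, then
$$\log\mathbb Ee^{-\Pi}=\log\Bigl(I-\frac{1-e^{-1}}2(\Pi_i+\Pi_j)\Bigr)\preceq-\frac14(\Pi_i+\Pi_j).$$
Put $\Phi=\operatorname{tr}\exp(H-M)$. Applying (10) to one pair after another, and using the monotonicity of the trace exponential, gives $\mathbb E\Phi\le n$.

Let $P$ be the projector onto $\ker M$ and let $u$ be its rank. We have $u\le b$, because one more subspace completes the selected ones to a spanning family. If $u>0$, take an orthonormal basis $g_1,\dots,g_u$ of $\ker M$. Jensen's inequality, used twice, gives
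$$\Phi\ge\sum_k\exp\bigl(g_k^{\rm T}(H-M)g_k\bigr)\ge u\exp\Bigl(\frac{\operatorname{tr}(PM')}{4u}\Bigr).$$
The function $u\mapsto u\log(1+\Phi/u)$ is increasing, so $\operatorname{tr}(PM')\le4b\log(1+\Phi/b)$. This also holds if $u=0$. By concavity,
$$\mathbb E\operatorname{tr}(PM')\le4b\log(1+n/b).$$

Now choose the pairs uniformly at random. The selected indices form a uniform set of size $m-1$, and each partner is uniform outside this set. The left side thus becomes $(m-1)\,\mathbb E\operatorname{tr}(\Pi_iP_{S,i})$, with $S$ and $i\in S$ uniform. Multiplying by $m/(m-1)\le2$ proves the claimed bound on average over $S$. □

**THEOREM 5.4** *For all $p\ge1$ and $1\le r\le n$,*
$$\kappa_{\rm o}(n,p,r)\le C\ell\,\frac{\sqrt r}{n}\Bigl(\frac1p+\frac rn\Bigr)^{1/2}.$$

*Proof* Put $m=\lfloor\min(p/2,\,n/(8r))\rfloor$. If $m<2$, then $1/p+r/n\ge1/16$ and the claim follows from (1). So let $m\ge2$, and consider an oblivious cluster with guarantee $\kappa>0$. Theorem 2.4 gives $r\ge p/2\ge m$.

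Put $b=\lceil(n+r)/m\rceil$ and $r'=mb-n$. Then
$$r\le r'\le2r<n,\qquad b\ge n/m\ge4r' .$$
Let $W_i$ be the span of the first $b$ directions of worker $i$, for $i\le2m$. Any $m$ of these segments form a pool of $n+r'$ directions, whose cosine measure is at least $\kappa$. Lemma 5.3 therefore applies. Take the set $S$ that it provides, and let $d_1,\dots,d_{mb}$ be the corresponding pool.

Suppose that $\varphi_1,\dots,\varphi_{mb}$ reconstruct a subspace $E$ of codimension $r'$. Fix $i\in S$, and let $J_i$ index the directions of worker $i$. The subspace $Z_{S,i}\cap E$ has dimension at least
$$n-(m-1)b-r'=b-2r'\ge b/2 .$$
Choose an orthonormal basis $(g_k)$ of this subspace that diagonalizes the quadratic form $\|\Pi_ig\|^2$. Then $\Pi_ig_k=s_ky_k$ with orthonormal vectors $y_k$ and numbers $s_k>0$. Indeed, $s_k=0$ would make $g_k$ orthogonal to the whole pool. We also have
$$\sum_ks_k^2\le\operatorname{tr}(\Pi_iP_{S,i}).\tag{11}$$

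The vector $g_k$ is orthogonal to the directions of the other workers in $S$. The reconstruction formula therefore reads
$$g_k=s_k\sum_{j\in J_i}(d_j^{\rm T}y_k)\varphi_j .$$
Take the scalar product with $g_k/s_k$ and sum over $k$. The inequalities of Cauchy-Schwarz and Bessel give
$$\sum_k\frac1{s_k}=\sum_{j\in J_i}\sum_k(d_j^{\rm T}y_k)(\varphi_j^{\rm T}g_k)\le\sum_{j\in J_i}\|\varphi_j\| .\tag{12}$$

Collect the numbers $s_k$ over all $i\in S$. There are $\nu\ge mb/2$ of them. By (11), the choice of $S$, and $n/b\le m$, their squares sum to at most $8b\log(1+m)$. Hölder's inequality gives $\nu^3\le(\sum s_k^2)(\sum1/s_k)^2$, so (12) yields
$$\sum_j\|\varphi_j\|\ge\frac{(mb/2)^{3/2}}{\sqrt{8b\log(1+m)}}\ge\frac n8\sqrt{\frac m{\log(1+m)}} .$$
Lemma 5.2, applied with $r'$ in place of $r$, now gives
$$\kappa\le\frac{128}n\Bigl(\frac{r'\,\lceil\log(2+2n/r')\rceil\,\log(1+m)}m\Bigr)^{1/2}.$$
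Both logarithmic factors are at most $C\ell$. Finally $r'\le2r$ and $1/m\le16(1/p+r/n)$. □

## 6 Consequences for the asynchronous algorithm

### 6.1 *Ending the inner loop*

The SDG of [8] solves nonnegative least squares problems to detect that a positive spanning set has been examined. With a common origin $x^{\rm o}$, a common step length $\Lambda$, and a cluster of guarantee $\kappa>0$, it is enough to count failures. Any $N$ of them that form a pool satisfy conditions (8) of [8] with $\lambda=\Lambda$ and $\cos\theta=\kappa$.

The usual gradient estimate [2] follows. Let $\nabla f$ be Lipschitz with constant $\beta$, and suppose that $f(x^{\rm o}+\Lambda d)\ge f(x^{\rm o})-h$ for all $d\in\mathcal P_N$. Some $d\in\mathcal P_N$ has $-d^{\rm T}\nabla f(x^{\rm o})\ge\kappa\|\nabla f(x^{\rm o})\|$. For this direction
$$-h\le-\Lambda\kappa\|\nabla f(x^{\rm o})\|+\beta\Lambda^2/2 ,$$
and therefore
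$$\|\nabla f(x^{\rm o})\|\le\frac1\kappa\Bigl(\frac{\beta\Lambda}2+\frac h\Lambda\Bigr).$$
This holds for every schedule, including those in which all workers but one fail.

### 6.2 *Comparison of the two kinds of generators*

**COROLLARY 6.1** *There is an absolute constant $C_3$ such that, if $r\le n$ and $n/r\le p\le r/(C_3\ell^3)$, then*
$$c\,\frac{\sqrt r}n\le\kappa_{\rm a}(n,p,r)\le C\,\frac{\sqrt r}n,\qquad\frac c\ell\,\frac r{n^{3/2}}\le\kappa_{\rm o}(n,p,r)\le C\ell\,\frac r{n^{3/2}} .$$

*Proof* Take $C_3=\max(C_0,2K+2)$ and combine Theorems 3.3, 4.1, and 5.4. □

For example, fix $\varepsilon\in(0,1]$ and a cluster size $p\ge1/\varepsilon$, and let $r=\lceil\varepsilon n\rceil$. For all large $n$ the best adaptive guarantee is of order $\sqrt{\varepsilon/n}$. The best oblivious guarantee is $\varepsilon/\sqrt n$, up to a factor $O(\log(e+1/\varepsilon))$.

Theorem 5.4 also limits generators that read messages, if the messages can be delayed without bound. Until a message arrives, a worker sees only its own history and so follows a fixed list.

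## 7 Conclusion

For $p$ workers of arbitrary speeds that share an origin and do not abandon evaluations, exactly $n+\lceil p/2\rceil$ evaluations are needed to guarantee a positive spanning set. Fixed lists attain this number. Messages improve the quality of the set. For $Cp\le r\le n$ they let the cluster match a single worker up to a constant factor. In the range of Corollary 6.1 they are worth a factor $\sqrt{n/r}$ in the cosine measure, up to a factor logarithmic in $n/r$.

Some cases remain open. The two bounds on $\kappa_{\rm o}$ do not match when $p$ is much smaller than $n/r$. For $p/2\le r<Cp$ in the adaptive case, and for $p/2\le r<Cp\ell^3$ in the oblivious case, our only lower bound is positivity. The lists used by Algorithms 2 and 3 are found by a random draw, and their constants have not been optimized or tested numerically.
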